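# Predictive regressions with sorted errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The split-sample score of Zhu, Cai and Peng compares, in pairs of dates half a sample apart, the return following the higher value of the predictor with the return following the lower one. We ask how far such sorting can move the errors from an i.i.d. sample when the data are split into $K$ pieces. For every nonexpansive Markov predictor, whatever its persistence, tails and endogeneity, we show that sorting multiplies the probability of any event by at most $K$, and that this factor is attained. For a fully sorted sample we obtain a Kolmogorov–Smirnov inequality for the residual marked empirical process that is uniform over all such predictors. The worst-case tail has exact order $\lambda^2e^{-2\lambda^2}$. For large exponential moments of the one-sided statistic the endogenous random walk is least favorable, and the sharp constant is that of Kuiper's law.

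*Key words:* marked empirical process, predictive regressions, quantile transform, sample splitting, uniform inference, unit root.

## 1. Introduction

Predictive regressions are the standard tool for deciding whether an asset return $Y_t$ can be forecast from a lagged variable such as the log dividend-price ratio. The usual model is
$$
Y_t=\alpha+\beta X_{t-1}+U_t,\qquad X_t=\theta+\phi X_{t-1}+V_t, \tag{1}
$$
where the pairs $(U_t,V_t)$ are i.i.d. with dependent components. Least squares inference is unreliable when $\phi$ is near one; see Stambaugh (1999) and Campbell and Yogo (2006). Remedies include the instruments of Kostakis, Magdalinos and Stamatogiannis (2015) and the finite sample bounds tests of Campbell and Dufour (1997) and Gungor and Luger (2020).

Our starting point is the method of Zhu, Cai and Peng (2014), taken further by Liu et al. (2019). With $n=2m$, they remove $\alpha$ by forming $\tilde Y_t=Y_t-Y_{t+m}$ and $\tilde X_t=X_t-X_{t+m}$, and they weight the residuals by $\tilde X_{t-1}/(1+\tilde X_{t-1}^2)^{1/2}$. This weight is a smoothed sign. With the sign itself, the score at the true slope is
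$$
\tilde Z_t=(U_t-U_{t+m})\operatorname{sgn}(X_{t-1}-X_{t+m-1}). \tag{2}
$$
Thus the method sorts the two errors of each pair by the lagged predictor and subtracts one from the other. The sorting looks ahead, because $X_{t+m-1}$ contains $V_t$, so the scores need not be martingale differences.

This raises a question. *If the sample is split into $K$ pieces, and the errors are sorted across the pieces by the lagged predictor, how far from i.i.d. can they be?*

The case $K=n$ is of separate interest. All errors are then listed in the order of the predictor, and their partial sums give the Kolmogorov–Smirnov statistic for predictability of unknown form,
$$
D_n=\sup_x\Big|\sum_{t=1}^n(U_t-\bar U)\,I(X_{t-1}\le x)\Big|. \tag{3}
$$
Statistics of this type have been studied one regime at a time: by Koul and Stute (1999) for ergodic series, and by Park and Whang (2005) and Chan and Zhang (2013) for nonstationary ones. The limits differ between regimes. Kernel tests remain valid across degrees of persistence, at the price of smoothing [Kasparis, Andreou and Phillips (2015), Duffy (2020)].

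We know of no tail bound for $D_n$ that is uniform in persistence. The Dvoretzky–Kiefer–Wolfowitz inequalities for Markov chains of Kontorovich and Weiss (2014) and Jerison (2026) concern the unmarked empirical distribution and need ergodicity or regeneration. The martingale property alone is not enough, since half-lines have infinite sequential complexity [Rakhlin, Sridharan and Tewari (2015)].

We answer the question by showing that sorting can almost be undone: the sorted innovations and one integer between $1$ and $K$ determine the sample. For large $K$ we remove the resulting factor by adding independent periodic orbits to the path of the predictor.

Both steps have combinatorial ancestors. The first resembles the inversion of the Burrows–Wheeler (1994) transform, of the quantile transform of a simple walk [Assaf, Forman and Pitman (2015)] and of the sweep map [Thomas and Williams (2018)]. The second uses an analogue, for contractions of the line, of the cycle bijections of Spitzer (1956) and Gessel and Reutenauer (1993). Our contribution is the treatment of general nonexpansive dynamics and the sharp uniform inequalities that follow.

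Section 2 states the results. Section 3 gives two numerical illustrations, and Section 4 applies the results to predictability. Section 5 concludes, and Section 6 contains the proofs.

## 2. Methodology and finite sample properties

Let $\xi_t=(U_t,V_t)$ be i.i.d., where $V_t$ may be a vector and may depend on $U_t$ in any way. Let $X_0$ be a constant and
$$
X_t=F(X_{t-1},V_t)
$$
for a measurable real function $F$. We call the predictor *admissible* if

- **(C1)** $|F(x,v)-F(y,v)|\le|x-y|$ for all $x,y,v$;
- **(C2)** the law of $F(x,V_1)$ has no atoms, for every $x$.

This covers (1) for all $\theta$, all $|\phi|\le1$ and all continuous $V_t$. It also covers continuous threshold autoregressions and random coefficient models with slopes in $[-1,1]$. No moments of $V_t$ are needed, and the predictor may change with $n$.

First, let $n=Km$. Write $\Xi$ for the $K\times m$ array whose $(i,t)$ entry is $\xi_{(i-1)m+t}$, so that its rows are the pieces of the sample. Rearrange the entries $\xi_s$ within each column in increasing order of $X_{s-1}$, and call the result $\Xi^*=(U^*_{i,t},V^*_{i,t})$. For $K=2$, the score (2) is $U^*_{2,t}-U^*_{1,t}$.

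**Theorem 1.** *For every admissible predictor, all $K,m\ge1$ and every measurable set $A$,*
$$
P(\Xi^*\in A)\le K\,P(\Xi\in A).
$$

The factor does not depend on $m$, although the data choose among $(K!)^m$ rearrangements. At a unit root the proof gives the exact law. Let $\rho^k\Xi$ list the rows of $\Xi$ in the order $k+1,\dots,K,1,\dots,k$.

**Theorem 2.** *Let $X_t=\theta+X_{t-1}+V_t$ with $V_t$ continuous, and let $\tau$ minimize $X_{km}$ over $0\le k<K$. Then $\Xi^*$ has the law of $\rho^\tau\Xi$. If $V_t$ is normal, equality holds in Theorem 1 for some set $A$ of positive probability.*

**Remark 1.** For $m=1$, Theorem 2 equates the quantile and Vervaat transforms, an identity due to Assaf, Forman and Pitman (2015) for simple walks and Brownian motion. Its role here is to show that our bounds are sharp and to cover split samples. At a unit root, any statistic invariant under rotation of the rows has exactly its i.i.d. law. Friedman's statistic is an example.

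Next, take $K=n$, so that $\Xi^*$ is a single list. The factor $n$ is too large for testing at a fixed level, but it can be traded for a few extra observations. An *interleaving* of two lists is a merger that keeps the internal order of each.

**Theorem 3.** *Let $\ell\ge0$ and $N=n+\ell$. Let $\zeta$ be a list of $\ell$ i.i.d. copies of $\xi_1$, independent of the data. For every admissible predictor and every measurable set $A$,*
$$
P(\text{every interleaving of }\Xi^*\text{ and }\zeta\text{ lies in }A)\le\frac{N+1}{\ell+1}\,P\{(\xi_1,\dots,\xi_N)\in A\}.
$$

From now on, fix the law of $U_1$, with mean zero and variance $\sigma^2\in(0,\infty)$. The symbol $\sup_X$ denotes the supremum over all admissible predictors, including all joint laws of $(U_1,V_1)$ with this marginal.

**Theorem 4.** *Let $\lambda\ge1$.*

(i) *For every $n$, $\sup_XED_n\le8\sigma\sqrt n$.*

(ii) *If $U_1$ is normal, then for every $n$,*
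$$
\sup_XP(D_n>\lambda\sigma\sqrt n)\le350\,\lambda^2e^{-2\lambda^2}. \tag{4}
$$

(iii) *For any law of $U_1$, the upper limit of the left side of (4) as $n\to\infty$ obeys the same bound.*

Kolmogorov's tail is asymptotic to $2e^{-2\lambda^2}$. The next theorem shows that the extra factor $\lambda^2$ is necessary, and identifies the worst predictor. Let $D_n^+$ be (3) without the absolute value. Let $\mathcal R$ be the range of a Brownian bridge. It has the law of Kuiper (1960), for which $P(\mathcal R>\lambda)\sim8\lambda^2e^{-2\lambda^2}$.

**Theorem 5.** *Suppose that $U_1$ is continuous.*

(i) *If $X_t=X_{t-1}+U_t$, then $D_n^+/(\sigma\sqrt n)$ converges in law to a variable $D^*$ with $P(D^*>\lambda)\sim8\lambda^2e^{-2\lambda^2}$ as $\lambda\to\infty$.*

(ii) *If $Ee^{c|U_1|}<\infty$ for some $c>0$, then*
$$
\lim_{h\to\infty}\ \frac{\limsup_{n\to\infty}\sup_XE\exp\{hD_n^+/(\sigma\sqrt n)\}}{E\exp(h\mathcal R)}=1,
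$$
*and the predictor in (i) alone attains this limit.*

**Remark 2.** The function $F$ cannot be allowed to depend on $t$. If $X_t=X_{t-1}+3^{-t}\operatorname{sgn}(U_t)$ with $U_t$ continuous, then $U_t>0$ exactly when $X_{t-1}<X_n$. Hence $D_n$ is of order $n$, although each step is nonexpansive and $X_{t-1}$ is independent of $U_t$.

## 3. Numerical illustrations

Both tables are direct calculations and involve no simulation. Table 1 takes $K=3$, $m=1$ and $X_0=\theta=0$ in (1). Given that $V_1,V_2,V_3$ take the values $4,-3,2$ in some order, its six rows are equally likely.

**Table 1.** *Sorted and rotated innovations*

| Time order | Sorted, $\phi=1$ | Rotated, $\phi=1$ | Sorted, $\phi=0$ |
|---|---|---|---|
| 4, −3, 2 | 4, 2, −3 | 4, −3, 2 | 2, 4, −3 |
| 4, 2, −3 | 4, 2, −3 | 4, 2, −3 | 4, −3, 2 |
| −3, 4, 2 | 4, −3, 2 | 4, 2, −3 | 4, −3, 2 |
| −3, 2, 4 | 2, 4, −3 | 2, 4, −3 | 2, −3, 4 |
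| 2, 4, −3 | 2, 4, −3 | 2, 4, −3 | 2, 4, −3 |
| 2, −3, 4 | 4, 2, −3 | 4, 2, −3 | 4, 2, −3 |

The two middle columns differ as functions but have the same law, and one list occurs $K=3$ times. In the last column the bound of Theorem 1 still holds. However, the two circular orders occur four times and twice, so the exactness in Remark 1 is lost.

Table 2 compares the critical values given by (4) with the classical ones.

**Table 2.** *Critical values*

| Level | Kolmogorov | Kuiper | Uniform bound (4) |
|---|---|---|---|
| 10% | 1.22 | 1.62 | 2.21 |
| 5% | 1.36 | 1.75 | 2.30 |
| 1% | 1.63 | 2.00 | 2.48 |

## 4. Applications to predictability

We begin with the split sample in model (1), with $U_t$ and $V_t$ continuous. Order the slopes $\tilde Y_t/\tilde X_{t-1}$ as $\hat\beta_{(1)}\le\dots\le\hat\beta_{(m)}$, in the manner of Theil (1950). The $t$th slope exceeds $\beta$ exactly when $\tilde Z_t>0$. For $1\le k\le m/2$, Theorems 1 and 2 therefore give
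$$
P\{\beta\notin[\hat\beta_{(k)},\hat\beta_{(m+1-k)}]\}\ 
\begin{cases}=2P\{\mathrm{Bin}(m,\tfrac12)<k\},&\phi=1,\\[2pt] \le4P\{\mathrm{Bin}(m,\tfrac12)<k\},&|\phi|\le1.\end{cases}
$$
This needs no moments, no symmetry and no knowledge of $\alpha$ or $\theta$. Likewise, the empirical likelihood ratio built on (2) has exactly its i.i.d. law when $\phi=1$, and at most twice its i.i.d. tail probabilities when $|\phi|\le1$.

The exactness does not extend to one-sided tests. For $\phi=1$, $\theta=0$ and $U_t=V_t$ standard normal, Theorem 2 shows that $(2m)^{-1/2}\sum\tilde Z_t$ has mean $-1/\sqrt\pi$ for every $m$. The centered normal limit that Zhu, Cai and Peng state for the smooth weight thus fails for the sign, and we make no use of it.

Now let $Y_t=g(X_{t-1})+U_t$ with $g$ unknown, and consider the hypothesis that $g$ is constant. Let $D_n[Y]$ be (3) computed from the $Y_t$, and let $\hat\sigma[Y]$ be their sample standard deviation with divisor $n$. By Theorem 4(iii), the test that rejects when
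$$
D_n[Y]>2.30\,\hat\sigma[Y]\sqrt n
$$
has asymptotic size at most 5%, uniformly over admissible predictors. It needs no bandwidth, instrument or resampling.

Both $D_n[\cdot]$ and $\hat\sigma[\cdot]$ are seminorms. By Theorem 4(i), the power therefore tends to one whenever
$$
\frac{D_n[g(X)]}{\sqrt n\,\{1+\hat\sigma[g(X)]\}}\overset{p}{\to}\infty .
$$
For linear $g$ we have $D_n[g(X)]=\frac12|\beta|\sum|X_{t-1}-\bar X|$. So, with finite variances, the test detects $|\beta|\gg n^{-1/2}$ for a stationary autoregression and $|\beta|\gg n^{-1}$ for a random walk. These are the least squares rates.

Finally, the factor $n$ in Theorem 1 is harmless for exponentially unlikely events. As an example, isotonic regression keeps its i.i.d. rate, with no mixing condition and no logarithmic loss.

**Corollary 1.** *Let $U_1$ be normal and let $g:\mathbb R\to[0,1]$ be nondecreasing. Let $\hat g$ be a least squares estimator among such functions. There are absolute constants $C,c>0$ such that, for every $n$,*
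$$
\sup_XP\Big\{\frac1n\sum_{t=1}^n(\hat g-g)^2(X_{t-1})>C\Big(\frac{\sigma^2}{n}\Big)^{2/3}\Big\}\le n\exp\{-c(n/\sigma^2)^{1/3}\}.
$$

## 5. Conclusion

Sorting errors across $K$ pieces of a sample by a nonexpansive predictor costs at most a factor $K$ in probability. For the Kolmogorov–Smirnov statistic, unknown persistence and endogeneity leave the exponent $2\lambda^2$ unchanged and cost a factor of exact order $\lambda^2$.

The results need i.i.d. innovations and a scalar first-order predictor. They do not cover explosive roots, or the serially correlated predictor innovations allowed by Zhu, Cai and Peng. The constant 350 is not sharp. We have found the sharp constant for one-sided exponential moments, but we have not proved that Kuiper's critical values are valid at a fixed level.

## 6. Proofs

Write $x^\uparrow$ for the increasing rearrangement of a vector and $\|\cdot\|$ for the maximum norm. Order statistics are monotone and commute with adding a constant, so
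$$
\|x^\uparrow-y^\uparrow\|\le\|x-y\|. \tag{5}
$$

By (C2), $X_0,\dots,X_n$ are almost surely distinct. For $0<c<1$ the function $cF$ is admissible, and its path converges to that of $F$ as $c\uparrow1$. Almost surely, the two paths are ordered in the same way for all $c$ near one. Every quantity that we bound from above depends only on the innovations and this order. By Fatou's lemma, **we may assume in proving upper bounds that $F(\cdot,v)$ is $c$-Lipschitz for some $c<1$.** None of our bounds depends on $c$.

**Proof of Theorem 1.** Let $J$ be the rank of $X_n$ among $X_m,X_{2m},\dots,X_{Km}$. It suffices to prove that, for each $j$,
$$
P(\Xi^*\in A,\ J=j)\le P(\Xi\in A). \tag{6}
$$
Put $x_t=(X_t,X_{m+t},\dots,X_{(K-1)m+t})^\uparrow$ for $0\le t\le m$. Then
$$
x_t=\big(F(x_{t-1,i},V^*_{i,t})\big)_{i\le K}^\uparrow,\qquad 1\le t\le m. \tag{7}
$$
Moreover, $x_0$ is obtained from $x_m$ by replacing its $J$th coordinate by $X_0$ and sorting.

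Take two arrays whose paths have no ties and which give the same $(\Xi^*,J)$. Mark the second by primes. By (5) and (7),
$$
\|x_0-x_0'\|\le\|x_m-x_m'\|\le c^m\|x_0-x_0'\|.
$$
Hence $x_t=x_t'$ for all $t$. If $X_{s-1}=X'_{s-1}$, this value has the same rank in its column for both arrays. It follows that $\xi_s=\xi'_s$ and $X_s=X'_s$. By induction from $X_0$, the two arrays coincide.

For each choice $\omega$ of one permutation per column, let $\Omega_{\omega,j}$ be the set of arrays without ties that are sorted by $\omega$ and have $J=j$. We have just shown that, for fixed $j$, the images $\omega\Omega_{\omega,j}$ are disjoint. Each $\omega$ preserves the law of $\Xi$, so
$$
P(\Xi^*\in A,\ J=j)=\sum_\omega P(\Xi\in A\cap\omega\Omega_{\omega,j})\le P(\Xi\in A).\qquad\square
$$

**Proof of Theorem 2.** For an array, let $s_i$ be the sum of $\theta+V$ over row $i$. Following the quantile pairs of Assaf, Forman and Pitman (2015), define
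$$
C_j=\Big\{\sum_{i\le r}s_i\ge0\text{ for }1\le r<j,\quad\sum_{i>r}s_i\le0\text{ for }j\le r<K\Big\}.
$$
The sum of any $r$ coordinates of a vector is at least the sum of its $r$ smallest. Applying this to (7) and summing over $t$ gives
$$
\sum_{i\le r}s_i(\Xi^*)\ge\sum_{i\le r}(x_{m,i}-x_{0,i}),\qquad
\sum_{i>r}s_i(\Xi^*)\le\sum_{i>r}(x_{m,i}-x_{0,i}).
$$
All coordinates of $x_m$ except the $J$th are distinct coordinates of $x_0$. So the first right side is nonnegative for $r<J$, and the second is nonpositive for $r\ge J$. Thus $\Xi^*\in C_J$.

Next, the conditions for $\rho^k\Xi\in C_{K-k}$ say exactly that $X_{im}\ge X_{km}$ for all $0\le i<K$. Almost surely this means $\tau=k$. By (6),
$$
P(\Xi^*\in A,\ J=j)\le P(\Xi\in A\cap C_j)=P(\rho^\tau\Xi\in A,\ \tau=K-j).
$$
Both ends are probability measures in $(A,j)$, so equality holds throughout. Summing over $j$ proves the first claim. It also shows that $\Xi^*$ has density $\sum_jI_{C_j}$ with respect to the law of $\Xi$.

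The density equals $K$ on $\bigcap_jC_j$. For $K\ge2$, this set contains all arrays with $s_1>K$, $s_K<-K$ and $|s_i|<1$ otherwise. It therefore has positive probability when $V_t$ is normal. $\square$

For Theorem 3 we need periodic orbits. Let $L$ be a finite set of positive labels and let $x\in\mathbb R$. Put $f_i=F(\cdot,V_i)$ for $i\in L$, and let $f_0$ be the constant map with value $x$. For a permutation $\pi$ of $L\cup\{0\}$, the equations
$$
z_{\pi(i)}=f_i(z_i)\quad\text{for all }i \tag{8}
$$
have a unique solution $z^\pi$, by the contraction principle. The cycle through $0$ is a path of the predictor that starts at $x$ and ends at $z_0$. The other cycles are periodic orbits.

Let $W(\pi)$ list $(\xi_i)_{i\in L}$ in increasing order of $z_i^\pi$. We use the same notation for permutations of $L$ alone, which give only periodic orbits.

**Lemma 1.** *In either case, if $\pi$ is uniform and independent of the $\xi_i$, then $W(\pi)$ is a list of i.i.d. copies of $\xi_1$.*

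**Proof.** We first check that, almost surely, no $z^\pi$ has two equal coordinates. Values on the path are distinct by (C2). The fixed point of a composition $\Phi$ of distinct maps $f_i$, $i\in L$, has no atoms, because $P\{\Phi(y)=y\}=0$ for each $y$. Different cycles are independent, so they share no value. A value repeated within a periodic orbit would be the common fixed point of two independent compositions, which also has probability zero.

Suppose that $z=z^\pi$ and $z'=z^{\pi'}$ order the labels in the same way. By (8), $z$ is a rearrangement of $(f_i(z_i))_i$, and likewise for $z'$. Hence, by (5),
$$
\|z-z'\|=\|z^\uparrow-z'^\uparrow\|\le\max_i|f_i(z_i)-f_i(z_i')|\le c\|z-z'\|.
$$
So $z=z'$, and (8) gives $\pi=\pi'$.

There are as many permutations as orderings of the labels, so the correspondence is a bijection. Given the $\xi_i$, the list $W(\pi)$ is therefore a uniformly random arrangement of them. $\square$

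**Proof of Theorem 3.** Take $L=\{1,\dots,N\}$ and $x=X_0$. For distinct $i_1,\dots,i_n\in L$, consider the permutations of $L\cup\{0\}$ with $0\to i_1\to\dots\to i_n$. These form $N!/\ell!$ disjoint classes, each of size $(\ell+1)!$. By relabeling, $W(\pi)$ has the same law when $\pi$ is uniform on any one class.

Let $\pi$ be uniform on the class $0\to1\to\dots\to n$, and put $W=W(\pi)$. Lemma 1 gives
$$
P\{(\xi_1,\dots,\xi_N)\in A\}\ge\frac{N!}{\ell!}\,\frac{(\ell+1)!}{(N+1)!}\,P(W\in A)=\frac{\ell+1}{N+1}P(W\in A). \tag{9}
$$

For this $\pi$ we have $z_t=X_{t-1}$ for $1\le t\le n$. Deleting $1,\dots,n$ from the cycle through $0$ leaves a uniform permutation $\pi'$ of $\{0,n+1,\dots,N\}$. The remaining coordinates solve (8) for $\pi'$ with starting point $X_n$.

By Lemma 1, applied given the data, $\zeta=W(\pi')$ is an i.i.d. list independent of the data. Since $W$ is an interleaving of $\Xi^*$ and $\zeta$, (9) proves the theorem. $\square$

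**Proof of Theorem 4.** Take $\sigma=1$. For a list of length $k$, let $S_0=0,S_1,\dots,S_k$ be the partial sums of its $U$-coordinates. Define
$$
D=\max_j|S_j-jS_k/k|,\qquad D^+=\max_j(S_j-jS_k/k),\qquad R=\max_jS_j-\min_jS_j .
$$
Then $D_n=D(\Xi^*)$ and $D\le R$. For an i.i.d. list, Kac's formula $E\max_jS_j=\sum_jES_j^+/j$ [see Spitzer (1956)] gives
$$
ER=\sum_{j=1}^kE|S_j|/j\le2\sqrt k. \tag{10}
$$

(i) Every interleaving $w$ of $\Xi^*$ and $\zeta$ has $R(w)\ge R(\Xi^*)-R(\zeta)$. Apply Theorem 3 with $\ell=n$ and $A=\{R>a\}$, and integrate over $a>0$. By (10),
$$
ER(\Xi^*)\le2\sqrt n+4\sqrt{2n}<8\sqrt n .
$$

(ii) Put $\delta=\ell/N$. Consider an initial segment of an interleaving $w$. Suppose it contains $np$ entries of $\Xi^*$, with sum $M$, and $\ell q$ entries of $\zeta$, with sum $M'$. Let $S$ and $S'$ be the totals of the two lists. The segment has length $Nr$, where $r=(1-\delta)p+\delta q$, and
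$$
(M-pS)+(M'-pS')=\{S_{Nr}(w)-rS_N(w)\}-\delta(p-q)S_N(w). \tag{11}
$$
Since $|M'-pS'|\le R(\zeta)$, every interleaving satisfies $D_n\le D(w)+\delta|S_N(w)|+R(\zeta)$. Theorem 3 and the independence of $\zeta$ give
$$
P(D_n>a_1+a_2)\,P\{R(\zeta)\le a_2\}\le\frac{N+1}{\ell+1}P\{D(w_0)+\delta|S_N(w_0)|>a_1\}, \tag{12}
$$
where $w_0$ is an i.i.d. list of length $N$.

Put $\delta_0=1/(16\lambda^2)$, and take the largest $\ell$ with $\delta\le\delta_0$. Then $(N+1)/(\ell+1)\le16\lambda^2$. Let
$$
a=\lambda\sqrt{1-\delta_0}-\frac1{2\lambda},\qquad a_1=a\sqrt N,\qquad a_2=2\sqrt\ell .
$$
Then $a_1+a_2\le\lambda\sqrt n$, $0<a\le\lambda$ and $a^2\ge\lambda^2-\frac{17}{16}+\frac1{4\lambda^2}$.

Embed the normal partial sums in Brownian motion. By Feller (1951), its range on $[0,1]$ exceeds $2$ with probability
$$
8\sum_{k\ge1}(-1)^{k-1}k\,P(Z>2k)<0.2,
$$
where $Z$ is standard normal. Hence $P\{R(\zeta)\le a_2\}\ge0.8$.

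Let $b$ be a Brownian bridge independent of $Z$. We use $P(\max|b|>y)\le2e^{-2y^2}$ and $Ee^{s|Z|}\le e^{0.8s+s^2/2}$, valid for $y,s\ge0$. The probability on the right of (12) is at most
$$
P(\max|b|+\delta_0|Z|>a)\le2e^{-2a^2}Ee^{|Z|/(4\lambda)}
\le2\exp\Big(-2\lambda^2+\frac{17}8+\frac1{5\lambda}-\frac{15}{32\lambda^2}\Big).
$$
The last three terms in the exponent total less than $2.15$. Since $(16/0.8)\cdot2e^{2.15}<350$, (4) follows.

(iii) Apart from $P(D_n>a_1+a_2)$, the terms of (12) depend only on the law of $U_1$. By Donsker's theorem they converge to the Brownian quantities just bounded. $\square$

**Proof of Theorem 5.** Again take $\sigma=1$.

(i) Put $b_n(j)=S_j-jS_n/n$ for the errors in time order. By Theorem 2, $D_n^+$ has the law of $\max_jb_n(j)-b_n(\tau)$. Donsker's theorem gives the limit $D^*=\max b-b(\tau_1)$, where $\tau_1$ is the almost surely unique minimizer of $b(u)+uZ$.

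Let $\tau_0$ minimize $b$. Then $D^*\le\mathcal R$, with equality when $\tau_1=\tau_0$. It is therefore enough to prove that
$$
P(\tau_1=\tau_0\mid\mathcal R>\lambda)\to1. \tag{13}
$$

By Vervaat (1979) and Biane (1986), $e(u)=b(\tau_0+u\bmod1)-b(\tau_0)$ is a standard Brownian excursion, independent of the uniform variable $\tau_0$. Also $\mathcal R=\max e$.

Let $\lambda>1$, and suppose that $e$ first reaches $\lambda$ at time $1-T$. By the strong Markov property, given $T$, the process $(e(1-s))_{s\le T}$ is a three-dimensional Bessel bridge from $0$ to $\lambda$. By time inversion we may write
$$
e(1-s)/s=|v+B_3(1/s-1/T)|,\qquad|v|=\lambda/T\ge\lambda,
$$
with $B_3$ a three-dimensional Brownian motion. The probability that this ever falls to $\sqrt\lambda$ is $\sqrt\lambda/|v|\le\lambda^{-1/2}$.

The same argument applies to the reversed excursion, and the two time ranges cover $[0,1]$. So, given $\mathcal R>\lambda$, with probability at least $1-2\lambda^{-1/2}$ we have $e(u)\ge\sqrt\lambda\min(u,1-u)$ for all $u$. On that event,
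$$
b(u)-b(\tau_0)\ge\sqrt\lambda\,\tau_0(1-\tau_0)\,|u-\tau_0|\quad\text{for all }u.
$$
Then $\tau_1=\tau_0$ as soon as $|Z|<\sqrt\lambda\,\tau_0(1-\tau_0)$. Since $(Z,\tau_0)$ is independent of $e$, (13) follows.

(ii) Recall that $P(\max b>\lambda)=e^{-2\lambda^2}$. Integrating the tails gives, as $h\to\infty$,
$$
Ee^{h\max b}\sim\sqrt{\pi/2}\;h\,e^{h^2/8},\qquad Ee^{hD^*}\sim Ee^{h\mathcal R}\sim\tfrac12h^2\,Ee^{h\max b}. \tag{14}
$$
Part (i) and Fatou's lemma now give the lower bound.

For the upper bound, fix $H>0$ and $0<\eta<1/2$. Take $h$ so large that $\varepsilon=H/h^2<\eta/2$. Use the construction in the proof of Theorem 3 with $\ell=\lfloor\varepsilon n\rfloor$.

Let $np$ be the first index at which $D^+(\Xi^*)$ is attained. Let $x$ be the $np$th smallest of $X_0,\dots,X_{n-1}$, with $x=-\infty$ if $p=0$. Put
$$
G=\sum_{i=n+1}^NU_i\{I(z_i\le x)-p\},\qquad\Gamma=E\big(e^{hG/\sqrt n}\mid\xi_1,\dots,\xi_n\big).
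$$
By (11), $D_n^++G\le D^+(W)+\delta|S_N(W)|$. Hence, by (9),
$$
E\big(e^{hD_n^+/\sqrt n}\,\Gamma\big)\le\frac{N+1}{\ell+1}\,E\exp\Big[\frac h{\sqrt n}\{D^+(w_0)+\delta|S_N(w_0)|\}\Big]. \tag{15}
$$
The exponential moment and Doob's inequality give uniform integrability. So, as $n\to\infty$, the right side tends to
$$
\frac{1+\varepsilon}\varepsilon\,E\exp\Big\{h\sqrt{1+\varepsilon}\,\Big(\max b+\frac{\varepsilon|Z|}{1+\varepsilon}\Big)\Big\}
\sim\frac2H\,e^{H/8}\,Ee^{h\mathcal R}, \tag{16}
$$
where the equivalence, as $h\to\infty$, comes from (14). It remains to bound $\Gamma$ from below.

*The event $|p-1/2|>\eta$.* Since $G\ge-R(\zeta)$, Jensen's inequality and (10) give $\Gamma\ge e^{-2\sqrt H}$. On this event $|r-1/2|\ge\eta/2$ in (11). Thus (15), restricted to the event, holds with $D^+(w_0)$ replaced by the maximum over such $r$.

At these points the bridge has variance at most $(1-\eta^2)/4$. Gaussian concentration therefore bounds the limit of the right side by $\exp\{(1-\eta^2)h^2/8+O(h)\}$. So this event contributes $o(Ee^{h\mathcal R})$, uniformly in the predictor.

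*The event $|p-1/2|\le\eta$.* Condition on the cycle of $\pi'$ through $0$. The number $k$ of labels outside it is uniform on $\{0,\dots,\ell\}$. Given the data and this cycle, $G$ splits into two independent parts.

The first part comes from the $\ell-k$ steps that continue the path from $X_n$. Each error there is multiplied by a predictable weight of absolute value at least $\frac12-\eta$. The moment generating function of $U_1$ is convex with its minimum at zero. By successive conditioning, this part contributes a factor of at least $\psi_n^{\ell-k}$, where
$$
\psi_n=\min_\pm Ee^{\pm(1/2-\eta)hU_1/\sqrt n}=1+\frac{(1/2-\eta)^2h^2}{2n}+o(n^{-1}).
$$

The second part comes from the periodic orbits, on which $\pi'$ is a uniform permutation. By Lemma 1, their sorted errors are $k$ i.i.d. variables. In terms of their partial sums, this part is at least
$$
\min_jS_j-pS_k\ge-(\tfrac12+\eta)\big(S_k-2\min_jS_j\big).
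$$

Average over $k$, and put $t=kh^2/n$. We find that $\Gamma$ is at least a constant, free of the predictor, which by Donsker's theorem converges to
$$
\frac1H\int_0^He^{(1/2-\eta)^2(H-t)/2}\,Ee^{-(1/2+\eta)Q_t}\,dt,\qquad Q_t=B_t-2\min_{s\le t}B_s .
$$
Here $B$ is a standard Brownian motion. Combine this with (15) and (16), let $h\to\infty$, and then let $\eta\to0$. The upper limit of the ratio in the theorem is at most
$$
2\Big/\int_0^He^{-t/8}\,Ee^{-Q_t/2}\,dt .
$$

At an independent exponential time of rate $1/8$, the variables $-\min B$ and $B-\min B$ are independent exponentials of rate $1/2$, by the Wiener–Hopf factorization. As $H\to\infty$, the integral therefore tends to $8\cdot\frac12\cdot\frac12=2$. $\square$

**Proof of Corollary 1.** Let $\mathcal H$ be the set of differences of two nondecreasing vectors in $[0,1]^n$. It is convex and contains zero. The vector $d$ of values of $\hat g-g$ at the sorted predictors lies in $\mathcal H$. By the definition of least squares, $|d|_2^2\le2\langle U^*,d\rangle$.

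Rescaling $d$ shows that $|d|_2>r$ implies $\Lambda(U^*)>r^2/2$, where
$$
\Lambda(u)=\sup\{\langle u,v\rangle:v\in\mathcal H,\ |v|_2\le r\}.
$$
The Euclidean $\epsilon$-entropy of $\mathcal H$ is at most $C_1\sqrt n/\epsilon$ [van der Vaart and Wellner (1996), Theorem 2.7.5]. For the i.i.d. vector $U$, Dudley's bound gives $E\Lambda(U)\le C_2\sigma n^{1/4}r^{1/2}$. This is at most $r^2/4$ when $r=C_3\sigma^{2/3}n^{1/6}$ with $C_3$ large.

Since $\Lambda$ is $r$-Lipschitz, Gaussian concentration gives $P\{\Lambda(U)>r^2/2\}\le e^{-r^2/(32\sigma^2)}$. Theorem 1 with $K=n$ completes the proof. $\square$
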